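# EXACT MULTI-MARGINAL OPTIMAL TRANSPORT IN ALMOST LINEAR TIME FOR GENERIC MARGINALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Iterative solvers for unregularised Multi-Marginal Optimal Transport (MMOT) pay for accuracy with passes over the $n^m$ entries of the cost tensor. The Douglas–Rachford solver DRMOT, for instance, has an $\mathcal O(mn^m/\varepsilon)$ bound with an instance-dependent constant, and converges linearly at an unspecified rate. We show that for every fixed $m\ge4$, the dependence on accuracy can be replaced by a logarithmic dependence on the smallest atom of an optimal plan. If the data have $\mathcal O(n)$ bits and some optimal plan has no nonzero entry below $\rho$, our randomized algorithm returns an **exactly optimal** plan in $n^{m+o(1)}\log(2/\rho)$ arithmetic operations. For every cost tensor, $\rho$ is inverse-polynomial for almost all marginals, and also after a small random perturbation of arbitrary marginals. Exact MMOT then costs $n^{m+o(1)}$, against $n^{m+1}$ for Clarkson's algorithm, and the exponent is optimal. With no assumption on $\rho$, the same algorithm returns a feasible $\varepsilon$-optimal plan in $n^{m+o(1)}\log(2/\varepsilon)$ operations for $\varepsilon\ge2^{-\mathcal O(n)}$.

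## 1 INTRODUCTION

MMOT asks for the cheapest coupling of $m$ distributions on $n$ points each. It is a linear program with $n^m$ variables and only $mn$ equations. An optimal vertex is therefore very sparse, and the difficulty lies in locating its support inside the cost tensor.

**Approximate versus exact MMOT.** The DRMOT paper (Anonymous, 2027) applies Douglas–Rachford splitting with a closed-form projection. Its Theorem 4.1 bounds the work for objective error $\varepsilon$ by $\mathcal O(mn^m\Gamma_{\rm DR}/\varepsilon)$. Here $\Gamma_{\rm DR}$ depends on the instance, and the averaged iterate need not be feasible. Its Theorem 4.2 gives linear convergence with a problem-dependent factor.

Even an ideal linear rate, at one tensor pass per bit of accuracy, would leave exact solution expensive. With $\mathcal O(n)$-bit data, two vertices can differ in relative cost by $2^{-\Theta(n)}$, even when both are permutation plans. Separating them bit by bit costs $n^{m+1}$ operations. We remove this factor of $n$ whenever the optimal plan has no tiny atoms.

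**From repeated scans to retired entries.** We run a cutting-plane method on the $mn$ dual variables and find violated constraints by sampling. Each tensor entry carries a random clock whose rate is its current absolute slack divided by a radius. The radius doubles as the clock keeps ringing, and an entry whose radius becomes large is retired permanently. We only probe dual points whose objective is almost at least the optimum, which prevents any entry with optimal mass at least $\rho$ from retiring. Each clock thus rings $\widetilde{\mathcal O}(\log(2/\rho))$ times over the whole run, however many bits are computed.

**Contributions.**

1. We give an **exact slack sampler**. After about $n^{m-2}$ work per dual point, it samples from a changing set of tensor entries in $n^{o(1)}$ amortized time (Theorem 3.1).
2. We prove a **complexity bound that stops growing with accuracy** once $\varepsilon<\rho$, down to $\varepsilon=2^{-\mathcal O(n)}$ (Theorem 4.1). This gives **exact termination** (Theorem 4.2).
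3. We show that $\rho\ge n^{-\mathcal O(1)}$ for **every cost and generic marginals** (Theorem 5.1). The cost tensor is never perturbed.

Table 1: Arithmetic complexity for fixed $m\ge4$. The middle column takes costs in $[0,1]$, and the last takes $\mathcal O(n)$-bit data. For $m\ge5$, our $n^{o(1)}$ factor is polylogarithmic.

| Algorithm | Accuracy $\varepsilon$ | Exact optimum |
|---|---|---|
| DRMOT (Anonymous, 2027) | $\mathcal O(n^m\Gamma_{\rm DR}/\varepsilon)$ | – |
| Box–simplex (Augustino et al., 2026) | $\widetilde{\mathcal O}(n^m/\varepsilon)$ | – |
| Interior point (Lee and Sidford, 2019) | $\widetilde{\mathcal O}(n^{m+1/2}\log(1/\varepsilon))$ | $\widetilde{\mathcal O}(n^{m+3/2})$ |
| Constraint sampling (Clarkson, 1995) | as for exact | $\widetilde{\mathcal O}(n^{m+1})+\mathrm{poly}(n)$ |
| **This paper** | $n^{m+o(1)}\log\frac{2}{\max\{\rho,\varepsilon\}}$ | $n^{m+o(1)}\log\frac2\rho$ |

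**Related theoretical work.** Augustino et al. (2026) obtain bounds linear in both $n^m$ and $1/\varepsilon$, and record the interior-point baseline. Altschuler and Boix-Adserà (2023) reduce MMOT to dual separation and exploit structured costs. The recent strongly polynomial bound for general linear programs (arXiv:2612.15390) gives $\mathcal O(n^{m+2}+n^{50})$ when applied as stated. The closest exact method is Clarkson's, which scans all constraints $\widetilde{\mathcal O}(n)$ times.

Several ingredients have precedents. Discarding a variable with large reduced cost goes back to Tardos (1986). Koufogiannakis and Young (2014) track slacks by sampling in proportion to their increments, and van den Brand et al. (2020) amortize slack updates in interior-point methods. Our sampler iterates the cancellation of shared variables familiar from Fredman (1976), and uses Poisson thinning (Lewis and Shedler, 1979). Theorem 5.1 is an isolation argument in the style of Mulmuley et al. (1987) and Spielman and Teng (2003).

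## 2 Preliminaries

**Notation.** Fix $m\ge4$, let $n$ be large, and put $N=n^m$ and $d=mn$. The marginals $p_1,\dots,p_m\in\Delta^n$ are stacked into $p\in\mathbb R^d$. For an entry $\mathbf i\in[n]^m$, the vector $a_{\mathbf i}\in\{0,1\}^d$ marks position $i_k$ in block $k$ for each $k$. The marginal operator is $\mathcal MX=\sum_{\mathbf i}X_{\mathbf i}a_{\mathbf i}$. For an ellipsoid $E$, the set $\alpha E$ is its dilation about its centre.

We count real arithmetic operations and allow uniform and exponential random variates at unit cost. The notation $\widetilde{\mathcal O}$ hides powers of $\log n$, and never hides a dependence on $\rho$ or $\varepsilon$. The symbol $\chi$ denotes a factor that is $2^{\mathcal O(\sqrt{\log n})}$ for $m=4$ and $\log^{\mathcal O(1)}n$ for $m\ge5$.

**Definition 2.1 (MMOT and atom bounds).** Let $\Pi=\{X\ge0:\mathcal MX=p\}$ and $v=\min_{X\in\Pi}\langle C,X\rangle$. A number $\rho\ge0$ is an *atom bound* if some minimizer $X^\star$ has all its nonzero entries at least $\rho$.

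Zero is always an atom bound. Unless stated otherwise, costs are shifted and scaled into $[0,1]$. The *slack* of entry $\mathbf i$ at $y\in\mathbb R^d$ is $s_{\mathbf i}(y)=C_{\mathbf i}-\langle a_{\mathbf i},y\rangle$. Thus
$$\langle X^\star,s(y)\rangle=v-\langle p,y\rangle. \tag{1}$$

**Cutting planes.** We use Vaidya's (1996) volumetric method, in the implementation of Jiang et al. (2020). Jiang et al. (2024) likewise run it in blocks, through its volume and rounding guarantees.

**Fact 2.2.** There are an absolute constant $c_0$ and a procedure $\mathrm{Cut}(E,\theta)$, whose input is an ellipsoid $E\subset\mathbb R^d$ and an inverse-polynomial $\theta\in(0,1)$. It makes $\widetilde{\mathcal O}(d)$ queries. Each query $\xi$ is answered by a half-space with $\xi$ on its boundary. After $\widetilde{\mathcal O}(d^3)$ operations, with high probability in $d$, it returns a polytope $P$ and an ellipsoid $E'$ such that
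$$E'\subseteq P\subseteq d^{c_0}E',\qquad \operatorname{vol}P\le\theta^d\operatorname{vol}E.$$
Each half-space defining $P$ contains $E$ or contains one of the answers.

For $m\ge5$, Vaidya's original deterministic method, at $\mathcal O(d^3)$ operations per query, is already fast enough.

## 3 The Clock Algorithm

### 3.1 Reformulation and framework

For a set $G$ of entries, define the restricted dual value
$$z_G=\max\{\langle p,y\rangle:\ y\in[-1,1]^d,\ s_{\mathbf i}(y)\ge0\ \ \forall\mathbf i\in G\}. \tag{2}$$
Lemma 3.2 below shows that $z_G\ge v$, and that a feasible plan of cost about $z_G$ can be recovered from $G$. The task is therefore to find a small $G$ with $z_G$ close to $v$.

**The clock process.** The process has an integer parameter $K$ and a threshold $M$. Every entry starts *live*, with radius $R_{\mathbf i}=1$. Time advances only during *probes*. During a probe at $y$, each live entry rings independently at rate
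$$K\,|s_{\mathbf i}(y)|/R_{\mathbf i}. \tag{3}$$
After every $3K$ rings of an entry, its radius doubles. The entry *retires* permanently as soon as $R_{\mathbf i}>M$. If an entry with $s_{\mathbf i}(y)<0$ rings, it is *caught* and the probe ends. A probe also ends at a given deadline. Radii and ring counts persist between probes.

**Answering queries.** The algorithm keeps an upper bound $z$ on $z_G$ and a tolerance $\delta$. It answers a query $\xi$ by the first rule that applies.

- (a) If $|\xi_u|>2$ for some coordinate $u$, answer $\{y:\xi_uy_u\le\xi_u^2\}$.
- (b) If $\langle p,\xi\rangle<z-2\delta$, answer $\{y:\langle p,y\rangle\ge\langle p,\xi\rangle\}$.
- (c) If $s_{\mathbf i}(\xi)<0$ for some $\mathbf i\in G$, answer $\{y:s_{\mathbf i}(y)\ge s_{\mathbf i}(\xi)\}$.
- (d) Otherwise, probe $\xi$. If an entry is caught, add it to $G$ and answer as in (c).

**Algorithm 1** Clock algorithm for MMOT

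**Require:** cost $C$, marginals $p$, atom bound $\rho$, accuracy $\varepsilon$

1. Set $G\leftarrow\emptyset$ and $z\leftarrow m$. Let $E$ be the ball of radius $\sqrt d$ about the origin.
2. For each epoch $j=0,\dots,J$, set $\delta\leftarrow2^{-j}$ and repeat the following *round*.
   - Run $\mathrm{Cut}(2E,\theta)$ with rules (a)–(d), obtaining $E'$.
   - If $E'$ has a semi-axis shorter than $\delta/(2md^{c_0})$, set $z\leftarrow z-\delta$. This is a *lowering* round.
   - Otherwise set $E\leftarrow\alpha d^{c_0}E'$. This is a *shrinking* round.

   The epoch ends, abandoning the current round, when its probes have lasted a total time $2^j$.
3. Return the plan recovered from $G$ by Lemma 3.2.

The duration $2^j$ is simulated time. It is not a count of operations.

### 3.2 Simulating the clocks

All $N$ rates in (3) change at each new probe, and we cannot afford to recompute them. The next theorem avoids this.

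**Theorem 3.1 (Exact slack sampling).** *Any adaptively chosen sequence of at most $T$ probes can be simulated exactly with expected cost*
$$\chi\,(n^m+Tn^{m-2})\,K\log(2M). \tag{4}$$

The proof, in Appendix 7, writes each slack as a constant plus a few affine forms that are shared by many entries. Only the shared forms are re-evaluated at a new probe. Since Algorithm 1 makes $\widetilde{\mathcal O}(n^2)$ probes, the two terms in (4) balance.

### 3.3 Choice of parameters

Let $J$ be the least positive integer with $(2J+3)2^{-J}\le\varepsilon/2$. Set
$$\Gamma=m+4J+6,\qquad \alpha=1+2m\Gamma d^{c_0+1/2},\qquad \theta=\frac1{4\alpha d^{c_0}}, \tag{5}$$
$$M=\min\Big\{\frac{4J+6}{\rho},\ (2m+1)2^{J+1}\Big\},\qquad K=\big\lceil4\ln\big(100N(\log_2M+2)\big)\big\rceil, \tag{6}$$
where $1/0=\infty$. For $\varepsilon\ge2^{-\mathcal O(n)}$, we have $J=\mathcal O(n)$, $\theta\ge n^{-\mathcal O(1)}$ and $K=\mathcal O(\log n)$. Moreover,
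$$\log M=\mathcal O\Big(\log n+\log\frac{2}{\max\{\rho,\varepsilon\}}\Big). \tag{7}$$

### 3.4 Recovery of a feasible vertex

**Lemma 3.2 (Recovery).** *Every $G$ satisfies $z_G\ge v$. If $|G|=\widetilde{\mathcal O}(n^2)$ and $\varepsilon\ge2^{-\mathcal O(n)}$, then $\widetilde{\mathcal O}(n^4)$ operations produce a vertex of $\Pi$ whose cost is at most $z_G+\varepsilon/2$ with probability at least $0.99$.*

The proof in Appendix 8 uses the down-scaling step of Lin et al. (2022), followed by a sparse completion.

## 4 CONVERGENCE RATES

**Theorem 4.1 (Objective complexity).** *Fix $m\ge4$ and $c\ge1$. Let $C\in[0,1]^{n\times\cdots\times n}$, let $\rho\ge0$ be a given atom bound, and let $2^{-cn}\le\varepsilon\le1/2$. Algorithm 1, stopped after*
$$\chi\,n^m\log\frac{2}{\max\{\rho,\varepsilon\}} \tag{8}$$
*operations, returns a vertex $\widehat X$ of $\Pi$ that satisfies $\langle C,\widehat X\rangle\le v+\varepsilon$ with probability at least $0.9$.*

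*Proof.* Appendix 9 shows that, with probability at least $0.98$, the algorithm finishes within $\Gamma+2J+1=\mathcal O(n)$ rounds and ends with $z_G\le v+\varepsilon/2$. Abort any run that exceeds this number of rounds.

There are then $T=\widetilde{\mathcal O}(n^2)$ queries, and $|G|\le T$. The calls to $\mathrm{Cut}$, the semi-axis tests, rules (a)–(c) and recovery together cost $\widetilde{\mathcal O}(n^4)$. By Theorem 3.1 and (7), the expected cost of the probes is of the form (8).

Abort also if the probes cost more than $100$ times this bound. By Markov's inequality, this has probability at most $0.01$. An aborted run returns any vertex. Recovery fails with probability at most $0.01$, and a union bound completes the proof. □

Every output is feasible. Repeating the algorithm and keeping the cheapest plan therefore reduces the failure probability exponentially.

**Theorem 4.2 (Exact termination).** *Fix $m\ge4$. Suppose the costs are integers of absolute value at most $W$ and the marginals have common denominator $D$, where $1\le W,D\le2^{\mathcal O(n)}$. Given an atom bound $\rho>0$, an exactly optimal vertex is found with probability at least $0.9$ in $\chi\,n^m\log(2/\rho)$ operations.*

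*Proof.* The nonzero entries of a vertex solve a nonsingular $0/1$ system of order at most $d$, with at most $m$ ones per column. By Hadamard's inequality, its determinant $\Delta$ satisfies $|\Delta|\le m^{d/2}$. By Cramer's rule, the cost of the vertex is an integer multiple of $1/(D|\Delta|)$. Two distinct vertex costs thus differ by at least $1/(Dm^d)$.

Apply Theorem 4.1 to the cost $(C+W)/(2W)$ with $\varepsilon=1/(4WDm^d)$. The error in the original units is smaller than this separation, so the returned vertex is optimal. □

**The exponent is optimal.** Take uniform marginals and let $C$ equal $1$ except for one randomly placed zero. A permutation plan through the zero is optimal, so $1/n$ is an atom bound. Every optimal plan puts mass $1/n$ on the zero, and at most $n$ entries can carry that mass. An optimal plan therefore locates the zero among $n$ candidates, which requires $\Omega(n^m)$ reads of $C$.

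## 5 ATOM BOUNDS FOR GENERIC MARGINALS

If the marginals are uniform and an optimal Monge plan exists, then $\rho=1/n$ is an atom bound. Inverse-polynomial atom bounds also hold generically, with no structural assumption.

**Theorem 5.1 (Generic atom bounds).** *Let $C$ be any cost tensor.*

*(i) Draw $q$ uniformly from all $m$-tuples of nonnegative integer histograms on $[n]$ that have a common total $D\in\{1,\dots,D_0\}$. Put $p=q/D$. Then $1/D_0$ is an atom bound with probability at least $1-8dN/D_0$.*

*(ii) Let $p$ be arbitrary, let $\eta\in(0,1]$, and put $\gamma=\eta/(100N^2)$. Let $\Theta$ be a tensor with independent entries uniform on $\{0,\dots,100N-1\}$, and set*
$$\widetilde p=\frac{p+\gamma\,\mathcal M\Theta}{1+\gamma\|\Theta\|_1}.$$
*Each $\widetilde p_k$ is within total variation distance $\eta$ of $p_k$. With probability at least $0.99$, the number $\gamma/2$ is an atom bound for $(C,\widetilde p)$.*

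The proof is in Appendix 10. In (i), take $D_0=n^{m+2}$. For every $\mathcal O(n)$-bit integer cost tensor, Theorem 4.2 then solves all but an $\mathcal O(1/n)$ fraction of these instances exactly in $\chi\,n^m$ operations. The same running time holds in (ii) when $p$ has an $\mathcal O(n)$-bit common denominator and $1/\eta$ is an integer polynomial in $n$.

## 6 Conclusion

For four or more marginals and $\mathcal O(n)$-bit data, exact MMOT costs almost no more than reading the cost tensor, provided that an optimal plan has inverse-polynomial atoms. This holds for every cost and generic marginals.

The result has limits. The worst-case atom bound is $2^{-\mathcal O(n)}$, for which Theorem 4.2 only recovers Clarkson's exponent $m+1$. The case $m=3$ is not covered, because the cutting-plane arithmetic alone costs about $n^4$. The bounds count arithmetic operations rather than bit operations. They concern a new algorithm, and make no claim about the Douglas–Rachford iterates or about practical speed.

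## References

J. M. Altschuler and E. Boix-Adserà. Polynomial-time algorithms for multimarginal optimal transport problems with structure. *Mathematical Programming*, 2023.

Anonymous. Douglas–Rachford splitting for high-accuracy unregularised multi-marginal optimal transport. Under review at ICLR, 2027.

arXiv:2612.15390. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. 2026.

B. Augustino, Y. Sun, A. Acharya, S. Chakrabarti, J. L. Kim, S. H. Sureshbabu, and C. Che. Faster algorithms for multimarginal optimal transport. arXiv:2608.09513, 2026.

J. van den Brand, Y. T. Lee, A. Sidford, and Z. Song. Solving tall dense linear programs in nearly linear time. *STOC*, 2020.

K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.

M. L. Fredman. New bounds on the complexity of the shortest path problem. *SIAM Journal on Computing*, 1976.

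H. Jiang, Y. T. Lee, Z. Song, and S. C.-w. Wong. An improved cutting plane method for convex optimization, convex-concave games and its applications. *STOC*, 2020.

H. Jiang, Y. T. Lee, Z. Song, and L. Zhang. Convex minimization with integer minima in $\widetilde O(n^4)$ time. *SODA*, 2024.

C. Koufogiannakis and N. E. Young. A nearly linear-time PTAS for explicit fractional packing and covering linear programs. *Algorithmica*, 2014.

Y. T. Lee and A. Sidford. Solving linear programs with $\sqrt{\rm rank}$ linear system solves. arXiv:1910.08033, 2019.

P. A. W. Lewis and G. S. Shedler. Simulation of nonhomogeneous Poisson processes by thinning. *Naval Research Logistics Quarterly*, 1979.

T. Lin, N. Ho, M. Cuturi, and M. I. Jordan. On the complexity of approximating multimarginal optimal transport. *Journal of Machine Learning Research*, 2022.

K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.

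D. A. Spielman and S.-H. Teng. Smoothed analysis of termination of linear programming algorithms. *Mathematical Programming*, 2003.

É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research*, 1986.

P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 1996.

## 7 Proof of Theorem 3.1: exact slack sampling

Let $\Lambda=\lfloor\log_2M\rfloor+1$ be the number of radii a live entry can have. Every run has at most $3KN\Lambda$ rings and at most $N\Lambda$ doublings.

### 7.1 Decomposing a slack into shared forms

Take $h=2$ if $m\ge5$, and $h=\lceil\sqrt{\log_2n}\rceil$ if $m=4$. Put $b=\lceil d^{1/h}\rceil$. Label the $d$ coordinates of $y$ by distinct strings of $h$ digits in base $b$. Draw independent uniformly random orderings $\pi_0,\dots,\pi_h$ of the $N$ entries.

Each live entry has affine forms $\phi^0_{\mathbf i},\dots,\phi^{h+1}_{\mathbf i}$ in $y$, starting with $\phi^0_{\mathbf i}=s_{\mathbf i}$. At each stage $k\le h$, the live entries are partitioned into classes as described below. The *leader* of a class is its first member in $\pi_k$. Let $\psi^k_{\mathbf i}$ be the stage-$k$ form of the leader of the class of $\mathbf i$, and define
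$$\phi^{k+1}_{\mathbf i}=\phi^k_{\mathbf i}-\psi^k_{\mathbf i}.$$

We maintain the following representation for $k\ge1$:
$$\phi^k_{\mathbf i}(y)=\text{const}+(y_u-y_{u'})+(y_w-y_{w'}), \tag{9}$$
where $u,u'$ share their first $k-1$ digits, and so do $w,w'$.

*Stage $0$.* The class of $\mathbf i$ is determined by $(R_{\mathbf i},i_3,\dots,i_m)$. Subtracting the leader cancels modes $3,\dots,m$, which gives (9) for $k=1$. There are at most $\Lambda n^{m-2}$ classes.

*Stages $1\le k\le h$.* The class is determined by $R_{\mathbf i}$, the pair $(w,w')$, and the first $k$ digits of each of $u$ and $u'$. There are at most $b^{2h-k+1}$ choices of the pair and $b^{k+1}$ choices of the two prefixes. Hence there are at most $\Lambda b^{2h+2}$ classes. If the leader's first pair is $(\tilde u,\tilde u')$, then
$$\phi^{k+1}_{\mathbf i}(y)=\text{const}+(y_u-y_{\tilde u})+(y_{\tilde u'}-y_{u'}).$$
Each new pair shares $k$ digits, so (9) holds at stage $k+1$.

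At stage $h+1$ the paired coordinates coincide, so $\phi^{h+1}_{\mathbf i}$ is constant. Telescoping gives
$$|s_{\mathbf i}(y)|\le U_{\mathbf i}(y):=\sum_{k=0}^h|\psi^k_{\mathbf i}(y)|+|\phi^{h+1}_{\mathbf i}|. \tag{10}$$
Our choice of $h$ ensures $b^{2h+2}\le4^{h+1}d^{2+2/h}\le\chi\,n^{m-2}$. The total number of classes is therefore at most $\chi\Lambda n^{m-2}$.

### 7.2 Sampling by thinning

The sum $\sum_{\mathbf i}U_{\mathbf i}(y)/R_{\mathbf i}$ over live entries splits into two kinds of terms:

- For each nonempty class, its size times the absolute value of its leader's form at $y$, divided by its radius.
- For each live entry, the number $|\phi^{h+1}_{\mathbf i}|/R_{\mathbf i}$.

Store the two kinds in separate balanced trees with subtree sums. Store the members of each stage-$k$ class in a balanced tree ordered by $\pi_k$. A new probe changes only terms of the first kind, so starting it costs $\chi\Lambda n^{m-2}$.

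Generate proposals at total rate $K\sum_{\mathbf i}U_{\mathbf i}/R_{\mathbf i}$. For each proposal, draw a term in proportion to its value. If the term belongs to a class, choose a uniform member of that class. Entry $\mathbf i$ is then proposed at rate $KU_{\mathbf i}/R_{\mathbf i}$. Accept it as a ring with probability $|s_{\mathbf i}|/U_{\mathbf i}$. Each proposal costs $\mathcal O(h+\log N)$.

For every fixed choice of the orderings, the accepted rings have exactly the rates (3). Consequently, **the trajectory of probes, rings and radii is independent of $\pi_0,\dots,\pi_h$**, even though the probes are adaptive.

### 7.3 Expected cost

*Proposals.* Condition on the trajectory, fix a time, and put $S_k=\sum_{\mathbf i}|\phi^k_{\mathbf i}(y)|/R_{\mathbf i}$. The stage-$k$ forms and classes are determined by $\pi_0,\dots,\pi_{k-1}$. Given these orderings, each leader is uniform in its class, and all members of a class have the same radius. Hence
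$$\mathbb E\sum_{\mathbf i}\frac{|\psi^k_{\mathbf i}(y)|}{R_{\mathbf i}}=\mathbb ES_k,\qquad \mathbb ES_{k+1}\le2\,\mathbb ES_k.$$
By (10), $\mathbb E\sum_{\mathbf i}U_{\mathbf i}/R_{\mathbf i}\le2^{h+2}S_0$. Integrate over time and average over trajectories. The expected number of proposals is at most $2^{h+2}$ times the expected number of rings, and so is at most $2^{h+2}\cdot3KN\Lambda$.

*Updates.* Initialization, doublings and retirements cause $\mathcal O(N\Lambda)$ insertions and deletions at stage $0$. Consider one such update at stage $k$, in a class of size $\ell$ including the updated entry.

If the leader is unchanged, the update causes one update at stage $k+1$. Otherwise we replace the stage-$(k+1)$ forms of the whole class, in lexicographic order of entries. This causes at most $2\ell$ updates.

The sequence of stage-$k$ updates depends only on the trajectory and $\pi_0,\dots,\pi_{k-1}$. The leader therefore changes with probability $1/\ell$, and each update causes at most three updates at the next stage in expectation. In total there are $\mathcal O(3^hN\Lambda)$ expected updates, each costing $\mathcal O(h+\log N)$.

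Since $3^h\le\chi$, adding the costs of proposals, updates and probe starts gives (4). □

## 8 Proof of Lemma 3.2: feasible recovery

Linear programming duality applied to (2) gives
$$z_G=\min\{\langle C,X\rangle+\|\mathcal MX-p\|_1:\ X\ge0,\ \operatorname{supp}X\subseteq G\}. \tag{11}$$

**Rounding.** Take any $X\ge0$. Let $e^+$ and $e^-$ be the $\ell_1$ norms of the positive and negative parts of $\mathcal MX-p$. Mode by mode, scale each overfull slice down to its target mass. This removes mass at most $e^+$ and does not increase the cost.

The remaining deficits are nonnegative. They have the same total in every mode, and this total is at most $1-\|X\|_1+e^+\le e^-+e^+$. Repeatedly choose one deficient index in each mode, and place the smallest of these $m$ deficits on the corresponding entry. Each step clears a deficit, so at most $d$ atoms are added.

Since $C\le1$, the resulting plan in $\Pi$ costs at most the objective of (11) at $X$. In particular, $z_G\ge v$.

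**Solving (11).** We use Theorem 1 of Lee and Sidford (2019). Consider $\min\{c^\top x:Ax=p,\ 0\le x\le B\}$, where $A$ has full row rank $d$ and polynomially many columns, and $\|c\|_\infty\le B$. Suppose we are given a feasible point at distance at least $1/B$ from the bounds. With constant probability, their algorithm returns a feasible point within $\varepsilon/2$ of the optimum. It takes $\widetilde{\mathcal O}(\sqrt d\log(B/\varepsilon))$ steps. Each step consists of nearly linear work and solves with $ADA^\top$, for a positive diagonal $D$.

Write the constraints of (11) as $\mathcal MX+f-f'=p$, where $f,f'\ge0$ have unit costs. Take $B=|G|+m+2$. Comparison with $X=0$ shows that the optimum is at most $m$. At an optimum, therefore, $\|X\|_1\le2$ and $f,f'\le m$, so the upper bounds are inactive. A valid starting point is $X_{\mathbf i}=1/|G|$ on $G$, with $f=p+\mathbf 1$ and $f'=\mathcal MX+\mathbf 1$.

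Each linear system is formed in $\mathcal O(|G|+d^2)$ operations and solved in $\mathcal O(d^{2.5})$ by fast matrix multiplication. The total is $\widetilde{\mathcal O}(n^4)$. A constant number of repetitions gives success probability $0.99$.

**Reaching a vertex.** Process the $\widetilde{\mathcal O}(n^2)$ atoms of the rounded plan one at a time, keeping the columns $a_{\mathbf i}$ of the surviving processed atoms linearly independent. When a new column creates a dependence, move along that dependence, in a direction that does not increase the cost, until an atom vanishes. Some atom must vanish because the coefficients of the dependence sum to zero. Each step costs $\mathcal O(d^2)$ by standard basis updates. The final support has independent columns, so the plan is a vertex. □

## 9 Proof of Theorem 4.1: correctness and number of rounds

Let $y(t)$ be the point probed at time $t$. Write $s^-=\max\{-s,0\}$, and define
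$$\sigma_{\mathbf i}(t)=1+\int_0^ts_{\mathbf i}(y(\tau))\,d\tau,\qquad V_{\mathbf i}(t)=1+\int_0^t|s_{\mathbf i}(y(\tau))|\,d\tau.$$
These quantities appear only in the analysis.

### 9.1 Radii are bounded by accumulated slack

**Lemma 9.1.** *With probability at least $0.99$, every entry satisfies*
$$R_{\mathbf i}\le V_{\mathbf i}\qquad\text{and}\qquad\sigma_{\mathbf i}\ge R_{\mathbf i}/2 \tag{12}$$
*at all times when it is live, and at the moment of its retirement.*

*Proof.* Let $Z$ be a counting process with integrated rate $A$. Both $2^{Z}e^{-A}$ and $\mathbf 1\{Z=0\}e^{A}$ are nonnegative supermartingales starting at $1$. Each therefore reaches a value $x$ with probability at most $1/x$.

Fix an entry and a radius $R\le M$. Apply the first supermartingale to the rings made at this radius. If $3K$ rings occur while $A\le K$, it reaches $8^Ke^{-K}\ge e^K$. So, except with probability $e^{-K}$, the quantity $V_{\mathbf i}$ grows by at least $R$ before this radius doubles. If that holds for every radius, then
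$$V_{\mathbf i}\ge1+(1+2+\dots+R_{\mathbf i}/2)=R_{\mathbf i}.$$

Apply the second supermartingale to the rings made at negative slack. Their integrated rate is $A=\int Ks_{\mathbf i}^-/R_{\mathbf i}\,d\tau$. After the first such ring, the entry belongs to $G$, and rule (c) stops $A$ from growing. Hence $A\le K/4$ throughout, except with probability $e^{-K/4}$. Radii never decrease, so $\int_0^ts_{\mathbf i}^-\,d\tau\le R_{\mathbf i}(t)/4$. It follows that
$$\sigma_{\mathbf i}=V_{\mathbf i}-2\int_0^t s_{\mathbf i}^-\,d\tau\ge R_{\mathbf i}/2.$$

By (6), the total failure probability is at most $N(\log_2M+2)e^{-K/4}\le0.01$. □

From now on, assume that (12) holds and that the first $\Gamma+2J+2$ calls to $\mathrm{Cut}$ do not fail. For large $n$, this has probability at least $0.98$.

### 9.2 The optimal support never retires

**Lemma 9.2.** *Suppose that $z\ge v$ up to time $t$. Then no entry of $\operatorname{supp}X^\star$ retires by time $t$, and*
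$$\int_0^t(z-v)\,d\tau\le2J+3. \tag{13}$$

*Proof.* Let $t'$ be the earlier of $t$ and the first retirement in $\operatorname{supp}X^\star$. By rule (b), every probe satisfies $\langle p,y\rangle\ge z-2\delta$. Each of the $J+1$ epochs contributes at most $1$ to $\int\delta\,d\tau$. Thus (1) and (12) give, at time $t'$,
$$\frac12\sum_{\mathbf i}X^\star_{\mathbf i}R_{\mathbf i}\le\langle X^\star,\sigma\rangle=1+\int_0^{t'}\big(v-\langle p,y\rangle\big)\,d\tau\le2J+3-\int_0^{t'}(z-v)\,d\tau. \tag{14}$$
The last integral is nonnegative. Every entry of $\operatorname{supp}X^\star$ therefore has $R_{\mathbf i}\le(4J+6)/\rho$.

By rule (a), $|s_{\mathbf i}|\le2m+1$ at every probe, and the total time is at most $2^{J+1}-1$. These entries therefore also satisfy $R_{\mathbf i}\le V_{\mathbf i}\le(2m+1)2^{J+1}$.

Together the two bounds give $R_{\mathbf i}\le M$, so none of these entries retires at $t'$. Hence $t'=t$, and (13) follows from (14). □

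Let $e_j$ be the value of $z-v$ at the start of epoch $j$, and let $e_{J+1}$ be its final value. The bound $z$ never increases, and epoch $k-1$ lasts time $2^{k-1}$. As long as $z\ge v$ has held, (13) gives
$$\sum_{k=1}^{j}2^{k-1}e_k\le2J+3. \tag{15}$$
Since $e_0\le m$, it follows that
$$\sum_{k=0}^j2^ke_k\le\Gamma,\qquad\text{and hence}\qquad z-v\le\Gamma\delta\ \text{ throughout epoch }j. \tag{16}$$

### 9.3 Invariants of the rounds

Define
$$\mathcal D=\{y\in[-1,1]^d:\ \langle p,y\rangle\ge v,\ s_{\mathbf i}(y)\ge0\ \ \forall\mathbf i\in G\}.$$
This set shrinks as $G$ grows. Because $z_G\ge v$, it contains every maximizer of (2).

**Lemma 9.3.** *Throughout the run, (I) $z\ge z_G\ge v$, (II) $\mathcal D\subseteq E$, and (III) every semi-axis of $E$ is at least $\delta\sqrt d$. Each shrinking round multiplies $\operatorname{vol}E$ by at most $2^{-d}$.*

*Proof.* The invariants hold initially, since $z_\emptyset=m$. Enlarging $G$ or halving $\delta$ preserves them. It remains to check the update at the end of a completed round. By induction, (I)–(III) and (16) hold just before it.

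*Lowering rounds.* Suppose that $z_G\ge z-\delta$, and let $\bar y\in\mathcal D$ attain $z_G$. Consider the cube $\bar y+[-\delta/m,0]^d$. By (II) and (III), it lies in $2E$. Its points lie in $[-2,2]^d$, have nonnegative slack on $G$, and have objective at least $z-2\delta$. So the cube lies in every answer given during the round.

By Fact 2.2, the cube lies in $P\subseteq d^{c_0}E'$. Every semi-axis of $E'$ is then at least $\delta/(2md^{c_0})$, which is impossible in a lowering round. Hence $z_G<z-\delta$, and (I) survives the update.

*Shrinking rounds.* Let $x$ be the centre of $E'$, and take any $\bar y\in\mathcal D$. The point $\bar y$ lies in $2E$ and in every answer of type (a), (c) or (d). Since $\|p\|_2\ge d^{-1/2}$, its distance from an answer of type (b) is at most
$$(z-v)/\|p\|_2\le\Gamma\delta\sqrt d.$$

Write a half-space defining $P$ as $\{y:\langle\nu,y-x\rangle\le\beta\}$, with $\|\nu\|_2=1$. It contains $E'$, so $\beta\ge\delta/(2md^{c_0})$. It also contains $2E$ or an answer, so
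$$\langle\nu,\bar y-x\rangle\le\beta+\Gamma\delta\sqrt d\le\alpha\beta.$$
Therefore $\bar y\in x+\alpha(P-x)\subseteq\alpha d^{c_0}E'$, which proves (II).

The new semi-axes are at least $\alpha\delta/(2m)\ge\delta\sqrt d$, which proves (III). Finally, by (5),
$$\operatorname{vol}(\alpha d^{c_0}E')\le(\alpha d^{c_0}\theta)^d\operatorname{vol}(2E)=2^{-d}\operatorname{vol}E.\qquad\square$$

### 9.4 Counting rounds

The ellipsoid starts as a ball of radius $\sqrt d$. By (III), it always contains a ball of radius $2^{-J}\sqrt d$. There are thus at most $J$ shrinking rounds.

By (I), epoch $j$ has at most $2^je_j$ lowering rounds. By (16), there are at most $\Gamma$ of them in total.

Each epoch abandons at most one round. The algorithm therefore finishes within $\Gamma+2J+1$ rounds. At the end, (I) and (15) give
$$z_G-v\le e_{J+1}\le(2J+3)2^{-J}\le\varepsilon/2.$$
These are the two claims used in the proof of Theorem 4.1. □

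## 10 Proof of Theorem 5.1: generic atom bounds

Let $q\in\mathbb R^d_+$ have equal block sums. Among tensors $X\ge0$ with $\mathcal MX=q$, let $X(q)$ be the unique lexicographic minimizer of $(\langle C,X\rangle,X)$. Let $I_{\mathbf i}$ be the tensor with a single $1$ at entry $\mathbf i$.

**Lemma 10.1.** *Fix an entry $\mathbf i$ and $\gamma>0$. At most one point $q'$ of the progression $q,\ q+\gamma a_{\mathbf i},\ q+2\gamma a_{\mathbf i},\dots$ satisfies $0<X_{\mathbf i}(q')\le\gamma$.*

*Proof.* Suppose that $X_{\mathbf i}(q')>0$. For $\lambda>0$, put
$$Y=X(q'+\lambda a_{\mathbf i})-X(q')-\lambda I_{\mathbf i}.$$
Then $\mathcal MY=0$, and $Y\ge0$ outside the support of $X(q')$.

If $Y\ne0$, then $(\langle C,Y\rangle,Y)$ is lexicographically negative, because $X(q')+\lambda I_{\mathbf i}$ is feasible for $q'+\lambda a_{\mathbf i}$. For small $\tau>0$, the tensor $X(q')+\tau Y$ is then feasible for $q'$ and improves on $X(q')$. This is a contradiction.

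Thus $Y=0$. Every point of the progression after $q'$ therefore has $X_{\mathbf i}>\gamma$. □

**Proof of (i).** Let $H_D=\binom{D+n-1}{n-1}^m$ be the number of histogram tuples with total $D$. Fix $\mathbf i$. The tuples with total at most $D_0$ split into $H_{D_0}$ progressions with step $a_{\mathbf i}$, each ending at total $D_0$. Apply Lemma 10.1 with $\gamma=1$ and sum over $\mathbf i$. At most $NH_{D_0}$ tuples $q$ have an entry of $X(q)$ in $(0,1]$.

Next,
$$\frac{H_{D-1}}{H_D}=\Big(\frac{D}{D+n-1}\Big)^m\ge1-\frac dD.$$
For $0\le j\le D_0/(4d)$, this gives $H_{D_0-j}\ge(1-2dj/D_0)H_{D_0}\ge H_{D_0}/2$. There are thus at least $D_0H_{D_0}/(8d)$ tuples in all, and the exceptional fraction is at most $8dN/D_0$. For every other tuple, $X(q)/D$ is optimal and its atoms exceed $1/D_0$.

**Proof of (ii).** Put $q=p+\gamma\mathcal M\Theta$, and condition on all entries of $\Theta$ except $\Theta_{\mathbf i}$. By Lemma 10.1, the event $0<X_{\mathbf i}(q)\le\gamma$ has probability at most $1/(100N)$. By a union bound, all atoms of $X(q)$ exceed $\gamma$ with probability at least $0.99$.

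The added mass satisfies $\gamma\|\Theta\|_1\le\eta\le1$. Normalization therefore divides the atoms by at most $2$. It also writes each $\widetilde p_k$ as a mixture that gives weight at least $1-\eta$ to $p_k$, which proves the total variation bound. □
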